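# Learning Gapped Quantum Phases in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a phase of matter means predicting the ground state of an unknown parametrized Hamiltonian at new parameter values, after observing it at random ones. Known guarantees for this problem are quasi-polynomial in the inverse accuracy, deteriorate exponentially with the inverse spectral gap, and concern few-body observables on a lattice. We give a quantum learner whose sample size and running time are polynomial in the system size, the inverse gap and the inverse accuracy. It uses single-qubit measurements of the training states and one unmeasured copy, and it outputs the whole state at the test parameter. The guarantee covers every gapped Lipschitz family of few-body Hamiltonians under a class of distributions that includes the uniform one. The Hamiltonian need not be identifiable from the data. Under standard cryptographic assumptions, the guarantee is impossible for classical learners, for learners that see only scalar labels, and for arbitrary distributions.

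## 1 Introduction

Many questions in physics and chemistry concern a family of Hamiltonians $H(x)$ indexed by couplings or fields. Preparing the ground state for every $x$ of interest is expensive, so one would like to generalize from a few experiments. Huang et al. [1] proved that this is possible for lattice systems with a constant spectral gap. With $m$ uniformly distributed parameters, they predict local observables to mean squared error $\varepsilon$ at cost $m^{O(1/\varepsilon)}$. For $n$ qubits, the sample size was later reduced to $\log(n)\,2^{\mathrm{polylog}(1/\varepsilon)}$ [2, 3] and then to $2^{\mathrm{polylog}(1/\varepsilon)}$ [4]. A polynomial dependence on $1/\varepsilon$ is known when $m$ is constant [5]. Covering arguments can also control the sample size for gapped ground states [6], but they do not give efficient algorithms.

To our knowledge, no learner is known to run in time polynomial in both $n$ and $1/\varepsilon$, even at constant gap. Lewis et al. [2, Sec. V] ask whether the exponential dependence on the inverse gap is inherent, whether excited states can be handled, and whether quantum learners have a provable advantage. They suggest adiabatic computation as a possible ingredient. The obstacle is that an adiabatic algorithm needs the Hamiltonian, which the ground states do not determine. Existing quantum-classical learning separations for ground states use specially chosen, known Hamiltonians [7, 8]. A recent separation concerns time evolution [9].

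In this paper we give 1) a polynomial-time quantum learner for all gapped families, and 2) hardness results that delimit the resources it uses. The learner never identifies the Hamiltonian. It finds a list of Hamiltonians that almost fix the training states and whose span almost contains the true one. We prove that random evolution under this list carries a stored state to the test parameter.

## 2 Learning with a Gap & Path Coverage

Let $H(x)$ be an $n$-qubit Hamiltonian depending on $x\in[-1,1]^m$. We use one assumption on the spectrum and one on the distribution of the parameters.

**Assumption 1 (Gap).** There are $\gamma\in(0,1]$ and a continuous function $E$ such that, for every $x$, $E(x)$ is an eigenvalue of $H(x)$ and all other eigenvalues are at distance at least $\gamma$ from it.

We write $\Pi(x)$ for the projector onto this eigenspace. Its rank $r$ is constant (Appendix A), and the target state is $\rho(x)=\Pi(x)/r$. When $E$ is the smallest eigenvalue, this is the ground state as defined in [1, 2]. Isolated excited states are also allowed.

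The training parameters are drawn from a distribution $\nu$. The learner also stores one copy of $\rho(X_0)$, for a known parameter $X_0$, and is asked about a test parameter $X_1$.

**Assumption 2 (Path coverage).** There are $v,\kappa\ge1$ such that the learner can compute, in polynomial time, a path $(X_t)_{t\in[0,1]}$ from $X_0$ to $X_1$ in the cube that is $v$-Lipschitz in the sup norm and satisfies
$$\mathbb E\int_0^1 g(X_t)\,dt\le\kappa\int g\,d\nu\qquad\text{for all measurable } g\ge0. \tag{1}$$

Thus the path stays mostly in regions that are typical for training. It need not come close to any individual training point.

**Example 1 (Product distributions).** Let $X_0,X_1$ be independent draws from a product distribution $\nu$ whose marginal densities are at least $\alpha/2$. The uniform distribution of [1] has $\alpha=1$. During the $i$-th of $m$ equal time slots, move coordinate $i$ to its target at speed $2m$, and then wait.

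The other coordinates have their product law, so the moving part of a slot contributes at most $(\alpha m)^{-1}\int g\,d\nu$ to (1). The point reached has law $\nu$, so the waiting part contributes at most $m^{-1}\int g\,d\nu$. Hence $v=2m$ and $\kappa=1+1/\alpha$. The stored copy is just one more training example.

**Example 2 (Arbitrary test distributions).** Let $X_1$ have any law, and take $X_0=0$ and $X_t=tX_1$. Suppose each training parameter is a draw from the test distribution multiplied by an independent uniform number in $[0,1]$. Then $v=\kappa=1$. If $\rho(0)$ is a known, efficiently preparable state, all training data are classical.

**Contributions.** Our main result is stated in full in Thm. 4 and Cor. 5.

**Theorem 1 (Informal - Polynomial-Time Learning).** *Let $H$ be an unknown Lipschitz family of few-body Hamiltonians. Under Assumptions 1 and 2, a quantum learner with sample size and running time*
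$$\mathrm{poly}(n,m,v,\kappa,1/\gamma,1/\varepsilon)$$
*prepares $\rho(X_1)$ with expected squared trace distance at most $\varepsilon$. At polynomial cost it also predicts any efficiently measurable observable to mean squared error $\varepsilon$.*

For uniform parameters, the cost is polynomial even when $\gamma$ and $\varepsilon$ are inverse polynomial in $n$. No classical learner can match this unless discrete logarithms have small circuits (Thm. 6). So, under that assumption, a superpolynomial dependence of the running time on $1/\gamma$ is inherent for classical learners and avoidable for quantum ones. The advantage we prove concerns time, and we claim none in the number of experiments.

## 3 Problem Formulation

**Hamiltonians made of terms.** We assume that
$$H(x)=\sum_{j=1}^J c_j(x)\,P_j. \tag{2}$$
Each $P_j$ is a known Pauli string of weight at most $k$, and repetitions are allowed. Each $c_j:[-1,1]^m\to[-1,1]$ is unknown and $1$-Lipschitz in the sup norm. It depends only on a known set $S_j$ of at most $q$ coordinates. The integers $k,q\ge1$ are constants, and the learner knows $\gamma,v,\kappa$.

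**Remark 1 (Unknown interaction structure).** Expanding each term in the Pauli basis and rescaling puts the lattice families of [2, 4] in the form (2), with $J=O(n)$. If the interaction structure is unknown, one can list all pairs $(P_j,S_j)$, which gives $J\le(4n)^km^q$.

**Data.** A *snapshot* of a state is obtained by measuring every qubit in an independent, uniformly random Pauli basis [10]. The training set consists of independent $x_1,\dots,x_N\sim\nu$ and two independent snapshots of each $\rho(x_i)$. It is independent of $(X_0,X_1)$.

**Risk.** Let $\widehat\rho$ be the learner's output, averaged over its internal randomness. We measure its quality by
$$\mathbb E\,d(\widehat\rho,\rho(X_1))^2,\qquad d(\sigma,\rho)=\tfrac12\|\sigma-\rho\|_1,$$
where the expectation is over the training set and $(X_0,X_1)$. Throughout, $\|\cdot\|$ is the operator norm, $|\cdot|$ is the Euclidean norm, and $\mathrm{Var}_\rho(G)=\mathrm{tr}(\rho G^2)-\mathrm{tr}(\rho G)^2$.

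## 4 Algorithm

The true Hamiltonian has zero variance in $\rho(x)$. Reconstruction methods use this condition [11, 12], or a related commutator condition [13], and recover $H$ when the solution is stable and unique up to scale. That can fail badly. For a frustration-free family, every real combination of the terms has zero variance, and many such combinations have no gap at $\rho(x)$. Our algorithm therefore keeps a spanning set of approximate solutions.

**Discretization.** Fix integers $A\ge1$ and $B\ge JA$. Split $[-1,1]$ into $A$ equal intervals, and let $[x]_A$ round each coordinate to the midpoint of its interval. Define the finer rounding $[x]_B$ in the same way.

Let $\Theta$ be the space of tuples $\theta=(\theta_1,\dots,\theta_J)$, where $\theta_j(x)$ is a real function of the coordinates of $[x]_B$ in $S_j$. We identify $\theta$ with its table of values, so $\dim\Theta\le M:=JB^q$. Put
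$$H_\theta(x)=\sum_j\theta_j(x)P_j,\qquad W=\{\theta\in\Theta:\ \theta([x]_A)=0\text{ for all }x\}.$$
The subspace $W$ has codimension at most $JA^q$.

**Variance estimation.** For a Pauli string $P$ of weight $u$, a snapshot gives an unbiased estimate of $\mathrm{tr}(\rho P)$. It equals $3^u$ times the product of the outcomes on the support of $P$ if all bases there match $P$, and zero otherwise. Consider the covariance matrix
$$\Sigma(x)_{jl}=\tfrac12\mathrm{tr}\big(\rho(x)(P_jP_l+P_lP_j)\big)-\mathrm{tr}(\rho(x)P_j)\,\mathrm{tr}(\rho(x)P_l).$$
The operator $\frac12(P_jP_l+P_lP_j)$ is zero or a signed Pauli string of weight at most $2k$. We estimate the first term from the first snapshot. We estimate the product by taking one factor from each snapshot and symmetrizing. This gives an unbiased symmetric estimate $\widehat\Sigma_i$ of $\Sigma(x_i)$, with entries bounded by $2\cdot9^k$.

**Learning the generators.** Define a quadratic form on $\Theta$ by
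$$\widehat Q(\theta)=\frac{|\theta|^2}{M}+\frac1N\sum_{i=1}^N\left[\frac{B^2}{J^2}\,\theta(x_i)^\top\widehat\Sigma_i\,\theta(x_i)+\frac{A^2}{9J}\,\big|\theta(x_i)-\theta([x_i]_A)\big|^2\right]. \tag{3}$$
Let $\theta^1,\dots,\theta^L$ be a $\widehat Q$-orthonormal basis of the $\widehat Q$-orthogonal complement of $W$. The *generators* are $G_a=H_{\theta^a}$, and there are $L\le JA^q$ of them.

The coarse grid controls the number of generators, while the fine grid controls their variance. With a single grid, our bound on the total variance would scale as $B^{q-2}$, which does not vanish for $q\ge2$.

**Estimator.** For a rate $\lambda>0$, evolve the stored copy by the Lindblad equation
$$\dot\sigma_t=-\lambda\sum_{a=1}^L\big[G_a(X_t),[G_a(X_t),\sigma_t]\big],\qquad\sigma_0=\rho(X_0). \tag{4}$$
The ideal output is $\sigma_1$. Algorithm 1 approximates it with random unitaries.

> **Algorithm 1 – Learning a phase by dephasing**
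>
> **Input:** training set, stored copy of $\rho(X_0)$, test parameter $X_1$, grid sizes $A,B$, rate $\lambda$, step $\tau$ with $1/\tau$ an integer.
>
> **Learn** the generators:
> - Compute $\widehat Q$ from (3).
> - If $\widehat Q(\theta)\ge|\theta|^2/(2M)$ for all $\theta$, compute $G_1,\dots,G_L$. Otherwise set $L=0$ and skip the transport.
>
> **Transport** the copy. For each successive time interval of length $\tau$:
> - Draw $t$ in the interval, $a\in\{1,\dots,L\}$ and $\zeta\in\{\pm1\}$, uniformly and independently.
> - Apply $\exp\big(i\zeta\sqrt{2\lambda L\tau}\,G_a(X_t)\big)$.
>
> **Return** the resulting state $\widehat\rho$.

**Remark 2 (Transport by dephasing).** Following an eigenstate of a *known* Hamiltonian through random evolution is due to Boixo, Knill and Somma [14]; see also [15]. In our setting each generator may be gapless and discontinuous in $t$, and it fixes the target only approximately.

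## 5 Generalization Properties of Learning by Dephasing

We first bound the error of (4) for arbitrary generators. We then show that the learned generators make this bound small.

**The role of the gap.** It suffices that *some* short linear combination of the generators is close to the gapped Hamiltonian.

**Lemma 2 (Comparison inequality).** *Under Assumption 1, let $(X_t)$ be a $v$-Lipschitz path and put $b=2Jv/\gamma^2$. For any bounded measurable Hermitian generators and any $w\in\mathbb R^L$, the solution of (4) satisfies*
$$d(\sigma_1,\rho(X_1))^2\le\frac{|w|^2b^2}{\lambda}+\int_0^1\Big(2\lambda\sum_a\mathrm{Var}_{\rho(X_t)}(G_a(X_t))+8b\Big\|H(X_t)-\sum_aw_aG_a(X_t)\Big\|\Big)dt.$$

The proof is in Appendix B. The vector $w$ appears in the bound but not in (4), which is why the learner need not identify $H$.

**The role of the data.** The next lemma, proved in Appendix C, controls both terms of the integrand on average over $\nu$.

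**Lemma 3.** *Under Assumption 1, with probability at least $1-36\cdot81^kB^{2q+4}/N$ there is $w\in\mathbb R^L$ with $|w|\le2$ such that*
$$\int\sum_a\mathrm{Var}_{\rho(x)}(G_a(x))\,d\nu\le\frac{2J^3A^q}{B^2},\qquad\int\Big\|H(x)-\sum_aw_aG_a(x)\Big\|\,d\nu\le\frac{10J}{A}.$$

Assumption 2 transfers these averages to the path, and we obtain the main result.

**Theorem 4 (Learning Rates & Running Time).** *Under Assumptions 1 and 2, let $\varepsilon\in(0,1)$ and $b=2Jv/\gamma^2$. Choose*
$$\lambda=\frac{64b^2}{\varepsilon},\qquad A=\Big\lceil\frac{1280\,\kappa bJ}{\varepsilon}\Big\rceil,$$
$$B=\Big\lceil\max\Big\{JA,\ 8\sqrt{\kappa\lambda J^3A^q/\varepsilon}\Big\}\Big\rceil,\qquad N=\Big\lceil\frac{576\cdot81^kB^{2q+4}}{\varepsilon}\Big\rceil.$$
*For a suitable inverse polynomial step $\tau$, Algorithm 1 satisfies*
$$\mathbb E\,d(\widehat\rho,\rho(X_1))^2\le\varepsilon.$$
*Its sample size and running time are polynomial in $n,m,J,v,\kappa,1/\gamma$ and $1/\varepsilon$.*

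The proof is in Appendix D. The degree of the polynomial is $O(q^2)$, and we have not optimized it.

Call an observable $O$ *efficiently measurable* if a given polynomial-size circuit, applied to any state $\sigma$, returns a number in $[-1,1]$ with mean $\mathrm{tr}(\sigma O)$. Up to a polynomial rescaling, this includes every bounded combination of polynomially many Pauli strings. The observable may be chosen after training.

**Corollary 5 (Predicting properties).** *Under the assumptions of Thm. 4:*

1. *Suppose the learner stores $\lceil2/\varepsilon\rceil$ copies, each satisfying Assumption 2. For any efficiently measurable $O$, it can predict $\mathrm{tr}(\rho(X_1)O)$ to mean squared error $\varepsilon$ at polynomial cost.*
2. *In Example 1 with $r=1$, a single stored copy suffices for $p$ successive predictions at independent test points, each with mean squared error $\varepsilon$. Each observable may be any real combination of polynomially many Pauli strings with $\|O\|\le1$. The cost is also polynomial in $p$.*

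The second statement uses the generators to protect the state while it is measured (Appendix E). Protective measurement with a known Hamiltonian goes back to [16]; see also [17].

## 6 Computational Limits

Our learner uses quantum computation, access to the states, and path coverage. We show that none of the three can be dropped.

Fix $q=2$ and a sufficiently large constant $k$, and give the learner the full list of Remark 1. Training and test parameters have the same distribution. Call a learner *efficient* if, for every gapped family (2) and every single-qubit observable of norm one, it predicts the ground state expectation to mean squared error $\varepsilon$ in time $\mathrm{poly}(n,m,1/\gamma,1/\varepsilon)$.

**Theorem 6.**

1. *For uniform parameters, no classical learner is efficient, whatever classical data it is trained on, unless discrete logarithms modulo primes have polynomial-size classical circuits. This holds even for geometrically local families in two dimensions.*
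2. *For uniform parameters, no quantum learner that sees only labels within $\varepsilon$ of the target expectation is efficient, if there are pseudorandom functions secure against quantum algorithms.*
3. *No quantum learner is efficient for all parameter distributions, even with polynomially many copies of each training state, if there are injective trapdoor functions secure against quantum algorithms.*

The first two statements adapt familiar arguments [7, 18, 19]. Trapdoor functions were used for hardness of learning in [20], and they can be built from learning with errors [21]. The third statement needs a family that is gapped on the entire cube and whose training states reveal nothing about the trapdoor. All three are proved in Appendix F.

## 7 Conclusion

We showed that a quantum learner can learn gapped phases in polynomial time, without geometric locality and without identifying the Hamiltonian. The analysis needs only two properties of the learned generators: they have small variance, and a short combination of them approximates the Hamiltonian.

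Our sample size is polynomial in $n$, so the methods of [2, 4] remain preferable for local observables at constant gap and constant accuracy. We see two directions for further work: 1) obtaining polynomial time together with $O(\log n)$ samples for local observables on a lattice; 2) extending the method to thermal phases, where the spectrum of the state changes along the path.

# Appendix

The proofs are arranged as follows.

- Appendix A fixes notation and computes the derivative of the eigenprojector.
- Appendix B proves a tracking inequality and deduces Lemma 2.
- Appendix C proves Lemma 3.
- Appendix D combines them and bounds the running time, proving Thm. 4.
- Appendices E and F prove Cor. 5 and Thm. 6.

## A Notation and Auxiliary Results

On matrices we use the inner product $\langle Y,Z\rangle=\mathrm{Re}\,\mathrm{tr}(Y^\dagger Z)/r$ and its norm $\|\cdot\|_2$. A projector of rank $r$ has norm one. For Hermitian $G$, the map $[G,\cdot]$ is self-adjoint and the map $i[G,\cdot]$ is skew-adjoint. We write $\|\cdot\|_F$ for the Frobenius norm and $\Pi^\perp=I-\Pi$.

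**Lemma 7.** *Let $\Pi$ be a projector of rank $r$ and let $\rho=\Pi/r$. For every Hermitian $G$ and every state $\sigma$,*
$$\|[G,\Pi]\|_2^2\le2\,\mathrm{Var}_\rho(G),\qquad d(\sigma,\rho)\le\|r\sigma-\Pi\|_2.$$

*Proof.* Let $g=\mathrm{tr}(\rho G)$. The two summands in $[G,\Pi]=\Pi^\perp G\Pi-\Pi G\Pi^\perp$ are orthogonal and have equal norm. Hence
$$\|[G,\Pi]\|_2^2=2\|\Pi^\perp(G-g)\Pi\|_2^2\le2\|(G-g)\Pi\|_2^2=2\,\mathrm{Var}_\rho(G).$$

The quadratic form of $\sigma-\rho$ is nonnegative on $\ker\Pi$, so $\sigma-\rho$ has at most $r$ negative eigenvalues. Its trace is zero, so their absolute values sum to $d(\sigma,\rho)$. By Cauchy–Schwarz, this sum is at most $\sqrt r\,\|\sigma-\rho\|_F=\|r\sigma-\Pi\|_2$. ∎

**Lemma 8.** *Under Assumption 1, let $(X_t)$ be $v$-Lipschitz, and write $H_t=H(X_t)$ and $\Pi_t=\Pi(X_t)$. Then $\Pi_t$ is Lipschitz and has constant rank. For almost every $t$,*
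$$\dot\Pi_t=[H_t,K_t]\qquad\text{with}\qquad\|K_t\|_2\le2Jv/\gamma^2.$$

*Proof.* By (2), $H_t$ is $Jv$-Lipschitz. Fix $t_0$ and consider the circle of radius $\gamma/2$ around $E(X_{t_0})$. For $t$ near $t_0$, it encloses only the eigenvalue $E_t=E(X_t)$ and stays at distance at least $\gamma/4$ from the spectrum. The resolvent integral over this circle shows that $\Pi_t$ is Lipschitz, so its rank is constant. Then $E_t=\mathrm{tr}(H_t\Pi_t)/r$ is Lipschitz too.

Drop the index $t$. Let $R$ equal $(H-E)^{-1}$ on $\ker\Pi$ and zero on the range of $\Pi$, so that $\|R\|\le1/\gamma$. Differentiating $(H-E)\Pi=0$ and multiplying by $R$ gives $\Pi^\perp\dot\Pi=-R\dot H\Pi$. Differentiating $\Pi^2=\Pi$ shows that the diagonal blocks of $\dot\Pi$ vanish. Therefore
$$\dot\Pi=-R\dot H\Pi-\Pi\dot HR=[H,K],\qquad K=\Pi\dot HR^2-R^2\dot H\Pi.$$
Each summand of $K$ has $\|\cdot\|_2$-norm at most $Jv/\gamma^2$. ∎

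## B Comparison Inequality

We prove a slightly more general statement, with a driving term $D$ that is needed in Appendix E.

**Theorem 9 (Tracking).** *Let $\Pi_t$ be a Lipschitz path of projectors of rank $r$, and put $\rho_t=\Pi_t/r$. Let $D$, $H_t$ and $G_{a,t}$ be Hermitian, bounded and measurable in $t$. Suppose that for almost every $t$,*
$$\dot\Pi_t+i[D,\Pi_t]=[H_t,K_t],\qquad\|K_t\|_2\le b.$$
*Let $\sigma_0=\rho_0$ and $\dot\sigma_t=-i[D,\sigma_t]-\lambda\sum_a[G_{a,t},[G_{a,t},\sigma_t]]$. For any $w\in\mathbb R^L$, put $\Xi_t=H_t-\sum_aw_aG_{a,t}$. Then*
$$d(\sigma_1,\rho_1)^2\le\frac{|w|^2b^2}{\lambda}+\int_0^1\Big(2\lambda\sum_a\mathrm{Var}_{\rho_t}(G_{a,t})+8b\|\Xi_t\|\Big)dt.$$

*Proof.* The equation has Lindblad form, so $\sigma_t$ is a state. Moreover,
$$\tfrac12\tfrac{d}{dt}\|r\sigma\|_2^2=-\lambda\sum_a\|[G_a,r\sigma]\|_2^2\le0.$$
Thus $\Delta=r\sigma-\Pi$ satisfies $\Delta_0=0$ and $\|\Delta\|_2\le2$. For almost every $t$,
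$$\dot\Delta=-i[D,\Delta]-\lambda\sum_a[G_a,[G_a,\Delta+\Pi]]-\sum_aw_a[G_a,K]-[\Xi,K].$$

Define $y,z\ge0$ by $y^2=\sum_a\|[G_a,\Delta]\|_2^2$ and $z^2=\sum_a\|[G_a,\Pi]\|_2^2$. Take the inner product of the last equation with $\Delta$. The driving term vanishes. Moving one commutator onto $\Delta$ and applying Cauchy–Schwarz gives
$$\tfrac12\tfrac d{dt}\|\Delta\|_2^2\le-\lambda y^2+(\lambda z+|w|b)\,y+4b\|\Xi\|.$$
For every $y$, the first two terms sum to at most
$$\frac{(\lambda z+|w|b)^2}{4\lambda}\le\frac{\lambda z^2}{2}+\frac{|w|^2b^2}{2\lambda}.$$
Integrate over $[0,1]$ and apply both parts of Lemma 7. ∎

Lemma 2 follows by taking $D=0$ and using Lemma 8.

## C Analysis of the Learned Generators

We prove Lemma 3. The expectation of (3) is
$$Q(\theta)=\frac{|\theta|^2}{M}+\frac{B^2}{J^2}V(\theta)+\frac{A^2}{9J}F(\theta),$$
where
$$V(\theta)=\int\mathrm{Var}_{\rho(x)}(H_\theta(x))\,d\nu,\qquad F(\theta)=\int|\theta(x)-\theta([x]_A)|^2\,d\nu.$$
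All three terms of $Q$ are nonnegative.

**Bounding $\widehat Q-Q$.** Identify quadratic forms with symmetric matrices. The map $\theta\mapsto\theta(x_i)$ selects $J$ distinct entries of the table $\theta$. Hence the form $\theta(x_i)^\top\widehat\Sigma_i\theta(x_i)$ has Frobenius norm at most $2\cdot9^kJ$. The form $|\theta(x_i)-\theta([x_i]_A)|^2$ consists of $J$ disjoint blocks of Frobenius norm at most $2$, so its norm is at most $2\sqrt J$.

Since $B\ge JA$, each bracket in (3) has Frobenius norm at most $3\cdot9^kB^2/J$. By independence,
$$\mathbb E\|\widehat Q-Q\|_F^2\le\frac{9\cdot81^kB^4}{J^2N}.$$
By Markov's inequality, $\|\widehat Q-Q\|_F\le1/(2M)$ except with probability $36\cdot81^kB^{2q+4}/N$. We work on this event. For all $\theta$,
$$\tfrac12Q(\theta)\le\widehat Q(\theta)\le Q(\theta)+\frac{|\theta|^2}{2M}. \tag{5}$$
In particular, the test in Algorithm 1 passes.

**Bounding the variances.** Each basis vector has $Q(\theta^a)\le2$, and so $V(\theta^a)\le2J^2/B^2$. Summing over the $L\le JA^q$ generators proves the first inequality of Lemma 3.

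**Approximating $H$.** Let $\theta^*_j(x)=c_j([x]_B)$. We have the following three bounds.

- The entries of $\theta^*$ lie in $[-1,1]$, so $|\theta^*|^2\le M$.
- We have $\|H_{\theta^*}(x)-H(x)\|\le J/B$. Since $(H-E)\rho=0$, we also have $\mathrm{Var}_\rho(H_{\theta^*})=\mathrm{Var}_\rho(H_{\theta^*}-H)$. Thus $V(\theta^*)\le J^2/B^2$.
- We have $|\theta_j^*(x)-\theta_j^*([x]_A)|\le1/A+2/B\le3/A$. Thus $F(\theta^*)\le9J/A^2$.

It follows that $Q(\theta^*)\le3$, and (5) gives $\widehat Q(\theta^*)\le4$. Take the $\widehat Q$-orthogonal decomposition
$$\theta^*=\sum_aw_a\theta^a+\theta',\qquad\theta'\in W.$$
Then $|w|^2+\widehat Q(\theta')\le4$, so $|w|\le2$ and $Q(\theta')\le8$. Since $\theta'$ vanishes on the coarse grid,
$$\int\|H_{\theta'}(x)\|^2d\nu\le J\int|\theta'(x)|^2d\nu=JF(\theta')\le\frac{72J^2}{A^2}.$$
Finally, $H-\sum_aw_aG_a=(H-H_{\theta^*})+H_{\theta'}$. Its mean norm is at most $J/B+\sqrt{72}\,J/A\le10J/A$. ∎

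## D Learning Rates and Running Time

We prove Thm. 4.

**Error of the ideal evolution.** Condition on a training set for which Lemma 3 holds. The path is independent of the training set, so we may apply (1) to the integrand in Lemma 2. On the complementary event we use $d\le1$. This gives
$$\mathbb E\,d(\sigma_1,\rho(X_1))^2\le\frac{4b^2}{\lambda}+\frac{4\kappa\lambda J^3A^q}{B^2}+\frac{80\kappa bJ}{A}+\frac{36\cdot81^kB^{2q+4}}{N}. \tag{6}$$
With the stated parameters, each term is at most $\varepsilon/16$.

**Error of the simulation.** We argue as for randomized product formulas [22]. If the test in Algorithm 1 fails, there is nothing to simulate. Otherwise $|\theta^a|^2\le2M$, and hence $\|G_a(x)\|^2\le2JM$. The right side of (4) is then a linear map $\mathcal L_t$ of $\sigma_t$ whose induced trace norm is at most $\Gamma:=1+8\lambda J^2A^qM$.

Let $\tau\le1/\Gamma$. Averaging one step over the sign $\zeta$ gives the map $\cos(\sqrt{2\lambda L\tau}\,[G_a(X_t),\cdot])$. Averaging also over $a$ and $t$ gives
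$$\mathrm{Id}+\int_{\text{interval}}\mathcal L_t\,dt+O(\Gamma^2\tau^2).$$
The Dyson series of the exact propagator has the same form. Both maps are channels, so the errors of successive steps add up to $O(\Gamma^2\tau)$. A step $\tau$ of order $\sqrt\varepsilon/\Gamma^2$ makes this at most $\sqrt\varepsilon/4$.

Each unitary is generated by a sum of $J$ Pauli strings with polynomially bounded coefficients. It can be implemented to accuracy $\tau\sqrt\varepsilon/4$ with polynomially many gates [23]. The matrix $\widehat Q$ has polynomial size and, when the test passes, polynomial condition number. So the generators can be computed to the required precision in polynomial time.

We conclude that $d(\widehat\rho,\sigma_1)\le\sqrt\varepsilon/2$. Together with (6),
$$\mathbb E\,d(\widehat\rho,\rho(X_1))^2\le2\cdot\frac\varepsilon4+2\cdot\frac\varepsilon4=\varepsilon.\qquad∎$$

## E Predicting Observables

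We prove Cor. 5.

**Part 1.** Apply Thm. 4 with accuracy $\varepsilon/8$ to each of the $h=\lceil2/\varepsilon\rceil$ copies. Measure $O$ on each output and average the results. Given the training set and all parameters, the outcomes are independent. Each has variance at most $1$ and bias at most $2d(\widehat\rho,\rho(X_1))$. The mean squared error is therefore at most $1/h+4\varepsilon/8\le\varepsilon$.

**Part 2.** Fix a test point $x$ and put $o=\mathrm{tr}(\rho(x)O)$. Attach a pointer qubit in state $|0\rangle$. With $\mathsf Y$ the Pauli matrix, define
$$D=\tfrac12O\otimes\mathsf Y,\qquad|\phi_t\rangle=e^{-ito\mathsf Y/2}|0\rangle,\qquad\Pi_t=\Pi(x)\otimes|\phi_t\rangle\langle\phi_t|.$$
For $Z=\frac12(O-o)\otimes\mathsf Y$ we have $\dot\Pi_t+i[D,\Pi_t]=i[Z,\Pi_t]$. Since $r=1$, we have $\Pi(x)(O-o)\Pi(x)=0$. With $R$ as in Lemma 8, acting on the first factor, it follows that
$$i[Z,\Pi_t]=[H(x)\otimes I,K_t],\qquad K_t=i(RZ\Pi_t+\Pi_tZR),\qquad\|K_t\|_2\le2/\gamma\le b.$$

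Thus Thm. 9 applies with the constant generators $G_a(x)\otimes I$. As $x\sim\nu$, the bound (6) holds for this evolution too. We simulate it as in Appendix D, inserting $e^{-i\tau D}$ after each step. Ideally, such a round restores $\rho(x)$ and leaves the pointer in $|\phi_1\rangle$. Measuring the Pauli matrix $\mathsf X$ on the pointer then gives a sign with mean $\sin o$.

For each test point, transport the register from the previous point and perform $h$ rounds. Clip the average sign to $[-\sin1,\sin1]$ and output its arcsine. The arcsine is $2$-Lipschitz on this interval, so the ideal mean squared error is at most $4/h$.

There are $p(h+1)$ stages in total. Train with accuracy $\varepsilon'$. Each stage is a channel that maps its ideal input to within expected trace distance $\sqrt{\varepsilon'}$ of its ideal output. These errors add, so the actual mean squared error of each prediction is at most
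$$4/h+4p(h+1)\sqrt{\varepsilon'}.$$
Take $h=\lceil8/\varepsilon\rceil$ and $\sqrt{\varepsilon'}=\varepsilon/(8p(h+1))$. ∎

## F Hard Families

### F.1 A clock that can hide its history

We modify Kitaev's circuit Hamiltonian [24]. Let $U(x)=U_T\cdots U_1$ be a circuit of constant-size gates, with $U_T=I$. Its first $m$ gates rotate input qubit $i$ from $|0\rangle$ to
$$\cos\omega(x_i)|0\rangle+\sin\omega(x_i)|1\rangle.$$
Here $\omega=0$ on $[-1,-\eta]$, $\omega=\pi/2$ on $[\eta,1]$, $\omega$ is linear in between, and $\eta=1/(100m)$. The other gates do not depend on $x$.

Let $s(x)\in[0,1]$, and let $C(x)$ be a sum of positive semidefinite few-body terms with $C(x)U(x)|0\rangle=0$. Let $C_{\rm in}$ count the qubits in state $|1\rangle$. On vectors $u=\sum_{t=0}^Tu_t\otimes|t\rangle$, consider the energy
$$e(u)=u_0^\dagger C_{\rm in}u_0+\sum_{t=1}^{T-1}|U_tu_{t-1}-u_t|^2+|u_{T-1}-su_T|^2+u_T^\dagger Cu_T. \tag{7}$$

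Encode the clock in unary. As in [24], (7) is then realized by positive semidefinite few-body terms that preserve the space of valid clock states. A further two-body penalty gives energy at least $1$ on the orthogonal complement of that space.

**Lemma 10.** *Let $s_0\in(0,1]$. Suppose that for every $x$, either $s\ge s_0$ or $C\succeq s_0^2(I-U|0\rangle\langle0|U^\dagger)$. Then the ground state is unique and the gap is at least $s_0^2/(T+1)^2$. Up to normalization, the ground state has $u_T=U|0\rangle$ and $u_t=s\,U_t\cdots U_1|0\rangle$ for $t<T$.*

*Proof.* The stated vector has zero energy. Replace each $u_t$ by $(U_t\cdots U_1)^\dagger u_t$, which removes the gates from (7). Write $u_t=\alpha_t|0\rangle+z_t$ with $z_t\perp|0\rangle$. On the subspace $\alpha_T=0$, which has codimension one,
$$e(u)\ge\sum_{t=1}^T|\alpha_{t-1}-\alpha_t|^2+|z_0|^2+\sum_{t=1}^{T-1}|z_{t-1}-z_t|^2+|z_{T-1}-sz_T|^2.$$

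Telescoping and Cauchy–Schwarz give $|u_t|^2\le(T+1)e(u)$ for $t<T$, and $s^2|z_T|^2\le(T+1)e(u)$. If $s<s_0$, the last term of (7) gives $s_0^2|z_T|^2\le e(u)$. In both cases, $|u|^2\le(T+1)^2e(u)/s_0^2$. The min-max principle completes the proof. ∎

Below, $s$ is a sum of functions of one coordinate, so $s^2$ is a sum of functions of two. All coefficients and Lipschitz constants are polynomially bounded, as is $1/s_0$. Dividing the Hamiltonian by a polynomial therefore gives a family (2) with $q=2$ and inverse polynomial gap on the whole cube.

### F.2 Proof of Theorem 6

**Part 1.** Fix an $m$-bit prime and a generator of its multiplicative group. Let $f(y)$ indicate whether the discrete logarithm of $y\in\{0,1\}^m$ lies in the upper half of its range, with $f(y)=0$ outside the group. A polynomial-size quantum circuit computes $f$ with error at most $0.01$ [25].

Use this circuit in (7), with $C=0$ and $s=1/(10T)$. The ground state has weight at least $0.99$ at time $T$. Let $O$ be the Pauli matrix $\mathsf Z$ on the output qubit, and put $y_i=\mathbf 1\{x_i>0\}$. With probability at least $0.99$, all $|x_i|\ge\eta$. In that case
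$$|\mathrm{tr}(\rho(x)O)-(-1)^{f(y)}|\le0.04.$$

The sign of a prediction with mean squared error $0.01$ therefore determines $f(y)$ with probability at least $0.97$. By averaging, we can fix the training data, the learner's randomness and the magnitudes $|x_i|$ while keeping this success probability. This gives a polynomial-size classical circuit. At least half of the strings $y$ are group elements, so the circuit is correct on at least $94\%$ of the group. By [26], predicting this bit with constant advantage yields polynomial-size circuits for the discrete logarithm.

For the two-dimensional statement, use the layout of [27]. There the gates follow a path through a planar grid, each qubit meets a bounded number of gates, and each clock qubit sits next to its gate. Replace the input term of (7) by a penalty on each qubit being $|1\rangle$ before its first gate. This penalty is geometrically local, dominates the original one, and vanishes on the same ground state. Lemma 10 therefore still applies.

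**Part 2.** Take $C$, $s$ and $O$ as in Part 1, with $f$ a pseudorandom function. Compute $f$ by a reversible circuit whose size does not depend on the key and which touches the output qubit only at step $T-1$. Then
$$\mathrm{tr}(\rho(x)O)=1-\beta+\beta\,\mathbb E_y(-1)^{f(y)},\qquad\beta=\frac{1+s^2}{1+Ts^2},$$
where the bits $y_i$ are independent with means $\sin^2\omega(x_i)$.

With polynomially many oracle queries to $f$, we can thus produce all training labels to accuracy $0.01$, except with negligible probability. As in Part 1, an efficient learner then predicts $f$ at a fresh uniform input with probability at least $0.96$. For a truly random function, the success probability is at most $1/2+o(1)$. This contradicts pseudorandomness.

**Part 3.** Let $f:\{0,1\}^\ell\to\{0,1\}^m$ be an injective trapdoor function. It has a public circuit, and a secret circuit $\mathrm{Inv}$ with $\mathrm{Inv}(f(\xi))=\xi$ for all $\xi$. For $y\in\{0,1\}^m$, define a certificate $z(y)$ made of a flag and two blocks.

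- If $y=f(\xi)$, the flag is $0$. The first block lists $\xi$ and all wire values of the public circuit on $\xi$. The second block is zero.
- If $y$ is outside the image of $f$, the flag is $1$ and the first block is zero. The second block lists the wire values of a computation verifying $f(\mathrm{Inv}(y))\ne y$.

Each case can be checked by constraints on a constant number of bits, conditioned on the flag. For every $y$, the string $z(y)$ is their unique solution.

Let the fixed gates of $U$ use the trapdoor to compute $z(y)$ reversibly and clean the workspace. Let $C_0$ count the violated constraints and the nonzero workspace bits. Put
$$s(x)=\frac1m\sum_i(1-|x_i|),$$
$$C(x)=C_0+\sum_i\Big((2x_i-1)_+\,|0\rangle\langle0|_i+(-2x_i-1)_+\,|1\rangle\langle1|_i\Big).$$

The state $U(x)|0\rangle$ is a superposition of strings $(y,z(y),0)$, and $y_i$ agrees with the sign of $x_i$ whenever $|x_i|>1/2$. Hence $C(x)U(x)|0\rangle=0$ for all $x$. If $s(x)<s_0:=1/(4m)$, then all $|x_i|>3/4$. In that case the diagonal matrix $C(x)$ has exactly one zero on its diagonal, and its other diagonal entries are at least $1/2$. By Lemma 10, the family is gapped on the whole cube.

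Now let the parameter be the corner $x=2f(\xi)-\mathbf 1$, with $\xi$ uniform. At a corner $s=0$, so the ground state is the computational basis state
$$|f(\xi),\,z(f(\xi)),\,0\rangle\otimes|T\rangle.$$
It can be prepared from $\xi$ and the public circuit alone. An adversary without the trapdoor can therefore generate the training data exactly, with as many copies as the learner requests.

Given a challenge $f(\xi)$, the adversary uses the learner to predict $\mathsf Z$ on each of the $\ell$ qubits holding $\xi$, with $\varepsilon=1/(4\ell)$. Each sign is wrong with probability at most $\varepsilon$. The adversary thus recovers $\xi$ with probability at least $3/4$, contradicting one-wayness. ∎
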